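# Random Re-exploration in Bayesian Optimization: Exact Orders of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of maximizing a function of bounded norm in a reproducing kernel Hilbert space. Salgia, Vakili and Zhao showed that random exploration with domain shrinking is optimal up to logarithmic factors, under conditions on eigenfunctions and level sets. We determine those factors. A new domain-shrinking algorithm, which needs neither condition, has noisy regret $O(\sqrt{T(\log T/\log\log T)^d})$ for the squared exponential kernel and $O(T^{(\nu+d)/(2\nu+d)})$ for every Matérn kernel. Both match known lower bounds up to constants. The analysis rests on a proof that every compact subset of $\mathbb R^d$ has a polynomial norming set of optimal size. We also find the exact worst-case regret over kernels with polynomial eigendecay and bounded eigenfunctions, with and without noise. For that class, certain logarithmic factors are unavoidable.

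## 1 Introduction

### 1.1 GP-based Bayesian Optimization

A learner evaluates an unknown function $f$ at points $x_1,\dots,x_T$ of a compact set $\mathcal X\subset\mathbb R^d$. Each point may depend on earlier observations, which are either exact or noisy. With $x^*$ a maximizer of $f$, the cost of the search is
$$R(T)=\sum_{t=1}^T\big[f(x^*)-f(x_t)\big].$$
In the frequentist theory of Gaussian process (GP) optimization, $f$ is a fixed member of the reproducing kernel Hilbert space (RKHS) of a known kernel (Srinivas et al., 2010).

Salgia, Vakili and Zhao (2023) analyzed Random Exploration with Domain Shrinking (REDS). They assumed eigenvalues of order at most $j^{-\beta}$, uniformly bounded eigenfunctions, and bi-Lipschitz regularity of the level sets of $f$. Their regret bounds are $\tilde O(\max\{T^{(3-\beta)/2},1\})$ without noise and $\tilde O(\sqrt{T\gamma_T})$ with noise, where $\gamma_T$ is the maximal information gain.

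Later work settled the noise-free Matérn problem. With noise, the sharpest comparison we know of is that of Ma and Scarlett (2026). It leaves a gap of $\sqrt{\log T}$ for the squared exponential (SE) kernel, the rational quadratic (RQ) kernel, and Matérn kernels of smoothness $\nu\ge2$.

### 1.2 Main Results

Our main result is an algorithm, Random Re-exploration with Domain Shrinking (RRDS), that closes these three gaps (Theorem 4.1 and its corollaries).

| Kernel | Upper bound in Ma and Scarlett (2026) | RRDS, and minimax order on $[0,1]^d$ |
|---|---|---|
| SE | $\sqrt{T(\log T)^{d+1}/(\log\log T)^d}$ | $\sqrt{T(\log T/\log\log T)^d}$ |
| RQ | $\sqrt{T(\log T)^{d+1}}$ | $\sqrt{T(\log T)^d}$ |
| Matérn, $\nu\ge2$ | $T^{\frac{\nu+d}{2\nu+d}}\sqrt{\log T}$ | $T^{\frac{\nu+d}{2\nu+d}}$ |

The upper bounds hold on every compact domain, with no condition on eigenfunctions or level sets.

There are two ingredients. First, on any set, however irregular, polynomials of degree $n$ can be stably recovered from $O(n^d)$ of its points (Theorem 3.1). The shape of the shrinking domain therefore does not matter. Second, randomly repeating some queries controls the noise at the points where the algorithm will act next (Lemma 4.4). This replaces the usual union bound over the domain.

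We then sharpen both regret theorems of Salgia et al. over their whole class of kernels, without the level-set condition (Theorems 5.1 and 5.2).

- Without noise, the worst-case order is $T^{(3-\beta)/2}$ for $\beta<3$, $\log T$ for $\beta=3$, and $1$ for $\beta>3$.
- With noise, it is $T^{\frac{\beta+1}{2\beta}}(\log T)^{\frac{\beta-1}{2\beta}}$. In particular, $O(\sqrt{T\gamma_T})$ regret is impossible for some kernels.

### 1.3 Related Work

With noise, regret $\tilde O(\sqrt{T\gamma_T})$ was obtained by Valko et al. (2013), Camilleri et al. (2021) and Li and Scarlett (2022), among others. The Matérn lower bound is due to Scarlett et al. (2017). Iwazaki (2026) proved the SE lower bound on spheres. Ma and Scarlett (2026) proved the SE and RQ lower bounds on cubes, and found the exact Matérn order for $\nu<2$. Liu, Wang and Singh (2021) used local polynomials for smooth bandits, with logarithmic losses. Our confidence levels loosen in later epochs, an idea taken from Audibert and Bubeck (2009) and Auer and Ortner (2010).

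The noise-free problem was posed by Vakili (2022). Iwazaki and Takeno (2025) and Iwazaki (2025) improved on the REDS bounds. Liu (2026) derives the exact Matérn orders for $\nu\ne d$ from estimates of Vazquez and Petit, and proves bounded regret for $\nu=d$. We claim no improvement for noise-free Matérn kernels: RRDS matches these orders for $\nu\ne d$, and our bound is weaker by $\log T$ for $\nu=d$. Theorem 5.2 shows that Liu's result does not extend to all kernels with the same eigendecay.

Norming sets of size $O(n^d)$ are known as optimal polynomial meshes. Dai and Prymak (2024) constructed them for convex bodies, proving a conjecture of Kroó. Pinasco and Venuti (2026) treated uniformly perfect subsets of the line. For arbitrary compact sets, the best earlier size known to us is $O((n\log n)^d)$ (Bloom et al., 2012). Our proof borrows moment compression (see Bos and Vianello, 2019), the de la Vallée Poussin device of multiplying two kernels, and Fedorov–Wynn style updates from optimal design. The new step is to apply such updates to a ratio of two determinants.

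## 2 Problem Statement

### 2.1 RKHS and Mercer Expansions

Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$. Write $\mathcal H_k$ for its RKHS and $\psi_x=k(\cdot,x)$. A finite set $\mathcal D\subseteq\mathcal X$ is a *$u$-net* if every $\psi_x$ is within distance $u$ of some $\psi_{x'}$ with $x'\in\mathcal D$. Nets exist for all $u>0$ by compactness, and $\max_{\mathcal D}f\ge f(x^*)-u\|f\|_{\mathcal H_k}$.

The following condition of Salgia et al. is used only in Section 5.

**Assumption 2.1.** For some finite Borel measure with support $\mathcal X$, the Mercer expansion $k(x,x')=\sum_j\lambda_j\varphi_j(x)\varphi_j(x')$ satisfies $\lambda_j\le C_kj^{-\beta}$ and $\|\varphi_j\|_\infty\le F$, where $\beta>1$.

### 2.2 Problem Formulation

We assume $\|f\|_{\mathcal H_k}\le B$. The observations are $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent and $\mathbb E e^{u\varepsilon_t}\le e^{u^2\sigma^2/2}$ for all real $u$. The noise-free case is $\sigma=0$. The learner knows $k$, $B$, $\sigma$ and $T$.

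The minimax regret $R^*(T)$ is the infimum over randomized algorithms of $\sup_f\mathbb E R(T)$ under $N(0,\sigma^2)$ noise. Constants $c,C>0$ depend only on $k$ and $\mathcal X$ and may change from line to line. Asymptotic notation also treats $B$ and $\sigma$ as fixed.

### 2.3 Preliminaries on Polynomial Approximation

Let $\mathcal P_n$ be the real polynomials on $\mathbb R^d$ of total degree at most $n$. Define
$$\mathcal E(n)=\sup_{\|g\|_{\mathcal H_k}\le1}\ \min_{p\in\mathcal P_n}\ \max_{\mathcal X}|g-p|,\qquad n_r=\min\{n\ge1:\mathcal E(n)\le2^{-r}\}.$$
The unit ball of $\mathcal H_k$ is bounded and equicontinuous, so $\mathcal E(n)\to0$ and every $n_r$ is finite. The following estimates are of a classical kind; Appendix B.3 gives a proof.

**Lemma 2.2.** For all $r\ge0$, we have $n_r\le C2^{r/\nu}$ for the Matérn-$\nu$ kernel, $n_r\le C(r+1)$ for the RQ kernel, and $n_r\le C(r+3)/\log(r+3)$ for the SE kernel.

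## 3 The Predictive Performance of Polynomial Meshes

Throughout, $\Lambda=2^{(d+1)/2}$.

**Theorem 3.1.** Let $A\subset\mathbb R^d$ be finite and nonempty, and let $n\ge1$. There are a set $Z\subseteq A$ with $|Z|\le\binom{4n+d}{d}$ and coefficients $c_z(x)$ such that, for all $x\in A$ and $p\in\mathcal P_n$,
$$p(x)=\sum_{z\in Z}c_z(x)p(z),\qquad \sum_{z\in Z}|c_z(x)|\le\Lambda .$$

Fix a deterministic choice of $(Z,c)$ for each $(A,n)$, and call it $\mathrm{Mesh}(A,n)$. Given $y\in\mathbb R^Z$, we predict $f$ by $\hat f_y(x)=\sum_zc_z(x)y_z$. For $x\in A\subseteq\mathcal X$, subtracting a best polynomial approximation of $f$ gives
$$|\hat f_y(x)-f(x)|\le(1+\Lambda)B\,\mathcal E(n)+\sum_{z\in Z}|c_z(x)|\,|y_z-f(z)|.\tag{1}$$

We outline the proof here and give the details in Appendix A.

*Proof outline.* Let $h_m(Y)$ be the dimension of $\mathcal P_m$ restricted to a finite set $Y$. The starting point is that this dimension grows slowly on every set.

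**Lemma 3.2.** $h_{2n}(Y)\le2^dh_n(Y)$.

For positive weights $w$ on $A$, let $K^w_m$ be the reproducing kernel of $\mathcal P_m|_A$ under the inner product $\sum_xw_xp(x)q(x)$. A potential argument turns Lemma 3.2 into a pointwise inequality.

**Lemma 3.3.** There are positive weights $w$ with $K^w_{2n}(x,x)\le\Lambda^2K^w_n(x,x)$ for all $x\in A$.

We compress these weights onto a small set $Z$, preserving moments up to degree $4n$. The coefficients then come from reproducing the product $p\,K_n^w(x,\cdot)$ with the kernel $K_{2n}^w$. ∎

**Remark 3.4.** Every nonempty compact $K\subset\mathbb R^d$ has an optimal polynomial mesh. Apply Theorem 3.1 to increasing finite subsets whose union is dense in $K$. List each mesh as a tuple of length $\binom{4n+d}{d}$, with repetitions if needed, and take a convergent subsequence. Its limit $Z$ satisfies $\max_K|p|\le\Lambda\max_Z|p|$ for all $p\in\mathcal P_n$.

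## 4 The RRDS Algorithm

### 4.1 RRDS with Noise-Free Feedback

RRDS runs epochs $r=0,\dots,S$ with accuracies $\epsilon_r=B2^{-r}$. The first active set $\mathcal X_0$ is a $2^{-S}$-net. Epoch $r$ queries only the points of $Z_r$, where $(Z_r,c)=\mathrm{Mesh}(\mathcal X_r,n_r)$.

For $y\in\mathbb R^{Z_r}$, let $\hat x(y)$ maximize $\hat f_y$ on $\mathcal X_r$, with a fixed rule for ties, and put
$$\mathcal X^+(y)=\big\{x\in\mathcal X_r:\hat f_y(x)\ge\hat f_y(\hat x(y))-6\Lambda\epsilon_r\big\}.$$
Without noise, it is enough to query each mesh point once and take $\mathcal X_{r+1}=\mathcal X^+(y)$.

### 4.2 RRDS under Noisy Feedback

With noise, $y$ becomes a vector of sample means. Making all of them accurate costs a logarithmic factor. If a few are allowed to be inaccurate, the next mesh may lie exactly where they misled the algorithm. RRDS therefore repeats queries at the points on which its tentative next decision depends.

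Let $Z^+(y)$ be the point set of $\mathrm{Mesh}(\mathcal X^+(y),n_{r+1})$. Since $\sum_zc_z(x)=1$, we can define probability vectors on $Z_r$ by
$$\rho_z(x)=\frac{|c_z(x)|}{\sum_{z'}|c_{z'}(x)|},\qquad \pi_z(y)=\frac12\rho_z(\hat x(y))+\frac1{2|Z^+(y)|}\sum_{x\in Z^+(y)}\rho_z(x).$$
For $\delta\in(0,1]$, set
$$N_r=\binom{4n_r+d}{d},\qquad \ell_r=4(S-r+1)+\log\frac1\delta,\qquad m_r=\max\Big\{1,\Big\lceil\frac{2\ell_r\sigma^2}{\epsilon_r^2}\Big\rceil\Big\}.$$

**Algorithm 1 (RRDS).** For $r=0,\dots,S$:

1. Query each $z\in Z_r$ exactly $m_r$ times and set $\kappa_z=1$. Let $\bar y$ always denote the current sample means of this epoch.
2. Draw $U$ uniformly from $\{0,\dots,N_r-1\}$.
3. Repeat $U$ times: draw $z\sim\pi(\bar y)$, increase $\kappa_z$ by one, and query $z$ until it has $m_r\lceil\sqrt{\kappa_z}\,\rceil$ observations in this epoch.
4. Set $\mathcal X_{r+1}=\mathcal X^+(\bar y)$ and $\hat x_r=\hat x(\bar y)$.

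Afterwards, query $\hat x_S$ repeatedly. Stop as soon as $T$ queries have been made.

In the analysis, all epochs run to completion and only the first $T$ queries are charged.

### 4.3 Performance Analysis

**Theorem 4.1.** Let $k$ be any kernel as in Section 2.1, and let $S\ge0$. Put $V=\sigma^2\log(e/\delta)$ and
$$\Psi=T\epsilon_S+\sum_{r=0}^Sn_r^d\Big(\epsilon_r+\frac{(S-r+1)V}{\epsilon_r}\Big).$$
There is a constant $C_d$, depending only on $d$, such that RRDS satisfies $R(T)\le C_d\Psi$ with probability at least $1-\delta$. The same bound holds in expectation, and it holds surely if $\sigma=0$.

To state the resulting rates, define for $a>0$
$$\Gamma_a(T,V)=B\sum_{t=1}^Tt^{-a}+B^{\frac1{2a+1}}\,V^{\frac a{2a+1}}\,T^{\frac{a+1}{2a+1}}.$$

**Corollary 4.2.** Let $T\ge16$ and choose $S$ as in Appendix B.4. In each sense of Theorem 4.1, and uniformly in $B$, $\sigma$ and $\delta$,
$$R(T)\le C\cdot\begin{cases}\Gamma_{\nu/d}(T,V)&\text{for the Matérn kernel with any }\nu>0,\\ B+\sqrt{VT(\log T/\log\log T)^d}&\text{for the SE kernel},\\ B+\sqrt{VT(\log T)^d}&\text{for the RQ kernel}.\end{cases}$$

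**Corollary 4.3.** On $[0,1]^d$ with $\sigma>0$, the minimax regret for these three kernels is, respectively,
$$\Theta\big(T^{\frac{\nu+d}{2\nu+d}}\big),\qquad\Theta\Big(\sqrt{T(\log T/\log\log T)^d}\Big),\qquad\Theta\Big(\sqrt{T(\log T)^d}\Big).$$

*Proof.* Corollary 4.2 with $\delta=1$ gives the upper bounds. Ma and Scarlett (2026, Table 1) give lower bounds of exactly these orders on $R^*(T)$, for $[0,1]^d$, Gaussian noise and fixed $B,\sigma>0$. ∎

The proof of Theorem 4.1 is in Appendix B. Its main step is the following lemma: the errors remain small when averaged under $\pi(\bar y)$, even though $\pi(\bar y)$ depends on those errors.

**Lemma 4.4.** Let $\bar y$ be the final vector of means in epoch $r$, and put $\eta_z=(|\bar y_z-f(z)|/\epsilon_r-1)_+$. Conditionally on the earlier epochs,
$$\max_{z\in Z_r}\mathbb E\,\eta_z^2\le e^{-\ell_r},\qquad \mathbb E\sum_{z\in Z_r}\pi_z(\bar y)\,\eta_z^2\le e^{-\ell_r}.$$

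## 5 Kernels with Polynomial Eigendecay

Assumption 2.1 does not ensure good polynomial approximation. For this class we use a thinned form of REDS, which draws random points only where the posterior variance exceeds a threshold. Put $a=(\beta-1)/2$.

**Theorem 5.1.** Suppose Assumption 2.1 holds. Let $\mathcal D_T$ be a $1/T$-net and set
$$V=2\sigma^2\log\big(2|\mathcal D_T|(2+a\log_2T)/\delta\big).$$
The algorithm of Appendix C.1 satisfies $R(T)\le C\,\Gamma_a(T,V)$ with probability at least $1-\delta$, and surely if $\sigma=0$.

The discretization assumption that Salgia et al. make in the noisy case gives $|\mathcal D_T|=\mathrm{poly}(T)$. Taking $\delta=1/T$ then yields expected regret $O(T^{\frac{\beta+1}{2\beta}}(\log T)^{\frac{\beta-1}{2\beta}})$.

Theorem 5.1 is a careful tuning of known elimination arguments (Li and Scarlett, 2022; Iwazaki and Takeno, 2025). The main content of this section is that it cannot be improved.

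**Theorem 5.2.** For each $\beta>1$ there is a kernel on $[0,3]$ that satisfies Assumption 2.1 and has the following properties.

1. The map $x\mapsto\psi_x$ is Hölder continuous, so uniform grids give $1/T$-nets of polynomial size.
2. If $\sigma=0$, then $R^*(T)=\Omega(\sum_{t\le T}t^{-a})$. For $\beta=3$, this is $\Omega(\log T)$.
3. If $\sigma>0$, then $R^*(T)=\Omega\big(T^{\frac{\beta+1}{2\beta}}(\log T)^{\frac{\beta-1}{2\beta}}\big)$.

By (7) below, this kernel has $\gamma_T=O(T^{1/\beta})$. Its noisy minimax regret therefore exceeds $\sqrt{T\gamma_T}$ by an unbounded factor. Both theorems are proved in Appendix C.

## 6 Conclusion

Domain shrinking attains the exact noisy minimax order for the SE, RQ and all Matérn kernels, without any regularity of level sets. Eigendecay alone cannot give the Matérn result, since other kernels with the same decay force an extra logarithmic factor.

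RRDS requires much more computation than REDS, and our constant $C_d$ is exponential in $d$. We have not evaluated it empirically. Whether a method as cheap as REDS can attain the same orders remains open.

## Appendix A. Proof of Theorem 3.1

We deduce the theorem from the two lemmas and then prove them.

Take $w$ from Lemma 3.3 and write $K_m=K_m^w$. On $\mathcal P_{4n}$, the functional $g\mapsto\sum_xw_xg(x)$ lies in the cone generated by evaluations at points of $A$. By Carathéodory's theorem for cones, there are $Z\subseteq A$ with $|Z|\le\dim\mathcal P_{4n}=\binom{4n+d}{d}$ and weights $\tilde w_z>0$ such that
$$\sum_{x\in A}w_xg(x)=\sum_{z\in Z}\tilde w_zg(z)\qquad(g\in\mathcal P_{4n}).$$
Hence, for $m\le2n$, $g\in\mathcal P_m$ and $x\in A$,
$$g(x)=\sum_z\tilde w_zK_m(x,z)g(z),\qquad\sum_z\tilde w_zK_m(x,z)^2=K_m(x,x).\tag{2}$$

Since $\mathcal P_n$ contains the constants, $K_n(x,x)>0$. Define
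$$c_z(x)=\frac{\tilde w_zK_{2n}(x,z)K_n(x,z)}{K_n(x,x)}.$$
For $p\in\mathcal P_n$, apply (2) with $m=2n$ and $g=p\,K_n(x,\cdot)$. This gives $p(x)=\sum_zc_z(x)p(z)$. By Cauchy–Schwarz, (2) and Lemma 3.3,
$$\sum_z|c_z(x)|\le\frac{\sqrt{K_{2n}(x,x)K_n(x,x)}}{K_n(x,x)}\le\Lambda.\qquad∎$$

### A.1 Proof of Lemma 3.2

List the monomials in graded lexicographic order. Call an exponent $\alpha\in\mathbb Z_{\ge0}^d$ *standard* if $x^\alpha$ is not equal on $Y$ to a linear combination of earlier monomials. The standard monomials of degree at most $m$ form a basis of $\mathcal P_m|_Y$.

Multiplication by a monomial preserves the order. So if $\alpha$ is not standard, neither is $\alpha+\alpha'$ for any $\alpha'\in\mathbb Z_{\ge0}^d$. The coordinatewise map $\alpha\mapsto\lfloor\alpha/2\rfloor$ therefore sends standard exponents of degree at most $2n$ to standard exponents of degree at most $n$. This map is at most $2^d$-to-one. ∎

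### A.2 Proof of Lemma 3.3

Fix a basis of $\mathcal P_m|_A$ and let $v_m(x)$ be the vector of its values at $x$. For $w\in[1,\infty)^A$, the matrix $G_m(w)=\sum_xw_xv_m(x)v_m(x)^\top$ is positive definite, and $K^w_m(x,x')=v_m(x)^\top G_m(w)^{-1}v_m(x')$. Consider
$$\Phi(w)=\log\det G_{2n}(w)-2^d\log\det G_n(w).$$

*The potential is bounded above.* By the Cauchy–Binet formula,
$$\det G_m(w)=\sum_Ia_{m,I}\prod_{x\in I}w_x.$$
Here $I$ ranges over the subsets of $A$ for which $(v_m(x))_{x\in I}$ is a basis, and $a_{m,I}>0$ is the squared determinant of that basis. Let $W_m(w)=\max_I\prod_{x\in I}w_x$ and $Y_t=\{x:\log w_x>t\}$. Since $w\ge1$,
$$\log\prod_{x\in I}w_x=\int_0^\infty|I\cap Y_t|\,dt\le\int_0^\infty h_m(Y_t)\,dt.$$
Equality holds for a basis chosen greedily in decreasing order of weight, because each $Y_t$ is an initial segment of that order. Thus $\log W_m(w)=\int_0^\infty h_m(Y_t)\,dt$, and Lemma 3.2 gives $W_{2n}(w)\le W_n(w)^{2^d}$.

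We also have $\det G_{2n}(w)\le W_{2n}(w)\det G_{2n}(\mathbf 1)$ and $\det G_n(w)\ge W_n(w)\min_Ia_{n,I}$. Therefore
$$\Phi(w)\le\log\det G_{2n}(\mathbf 1)-2^d\log\min_Ia_{n,I}.\tag{3}$$

*Each violation raises the potential.* Start from $w=\mathbf 1$. While some $x$ has $K^w_{2n}(x,x)>2^{d+1}K^w_n(x,x)$, add $u=1/(2^dK_n^w(x,x))$ to $w_x$. This multiplies $\det G_m$ by $1+uK_m^w(x,x)$. So $\Phi$ increases by more than
$$\log3-2^d\log(1+2^{-d})\ge\log3-1>0.$$
By (3), the procedure stops. Its final weights satisfy the lemma. ∎

## Appendix B. Proof of Theorem 4.1 and Corollary 4.2

### B.1 Proof of Theorem 4.1

Let $x_r^*$ maximize $f$ on $\mathcal X_r$, with a fixed rule for ties, and put $M_r=f(x_r^*)$. Write $Z_{r+1}=Z^+(\bar y)$ also for $r=S$.

*Errors in one epoch.* In epoch $r$, let $\eta(x)=\sum_z\rho_z(x)\eta_z$. By (1) and $B\mathcal E(n_r)\le\epsilon_r$, the final predictor satisfies
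$$|\hat f_{\bar y}(x)-f(x)|\le\Lambda\epsilon_r(3+\eta(x))\qquad(x\in\mathcal X_r).\tag{4}$$
Define $H_r\ge0$ by
$$H_r^2=\eta(x_r^*)^2+\eta(\hat x_r)^2+\frac1{|Z_{r+1}|}\sum_{x\in Z_{r+1}}\eta(x)^2.$$
Jensen's inequality gives $H_r^2\le\sum_z\rho_z(x_r^*)\eta_z^2+2\sum_z\pi_z(\bar y)\eta_z^2$. The vector $\rho(x_r^*)$ is determined before the epoch begins. Hence Lemma 4.4 gives $\mathbb EH_r^2\le3e^{-\ell_r}$.

Put $H=\sum_{r=0}^S2^{S-r}H_r$. By Minkowski's inequality,
$$(\mathbb EH^2)^{1/2}\le\sqrt{3\delta}\,\sum_{i\ge0}2^ie^{-2(i+1)}\le\sqrt\delta.\tag{5}$$

*Loss from elimination.* If $x_r^*\in\mathcal X_{r+1}$, then $M_{r+1}=M_r$. Otherwise $\hat f_{\bar y}(\hat x_r)>\hat f_{\bar y}(x_r^*)+6\Lambda\epsilon_r$, and (4) gives
$$f(\hat x_r)\ge M_r-\Lambda\epsilon_r\big(\eta(x_r^*)+\eta(\hat x_r)\big).$$
As $\hat x_r\in\mathcal X_{r+1}$, in both cases $M_r-M_{r+1}\le2\Lambda\epsilon_rH_r$. The choice of $\mathcal X_0$ gives $f(x^*)-M_0\le\epsilon_S$. Summing,
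$$f(x^*)-M_r\le\epsilon_S(1+2\Lambda H)\qquad(0\le r\le S).\tag{6}$$

*Loss at surviving points.* Every $x\in\mathcal X_{r+1}$ satisfies $\hat f_{\bar y}(x)\ge\hat f_{\bar y}(x_r^*)-6\Lambda\epsilon_r$. By (4),
$$0\le M_r-f(x)\le\Lambda\epsilon_r\big(12+\eta(x_r^*)+\eta(x)\big).$$
Since $H_r\le H$, this gives $M_S-f(\hat x_S)\le\Lambda\epsilon_S(12+2H)$ and
$$\Big(\sum_{z\in Z_{r+1}}(M_r-f(z))^2\Big)^{1/2}\le\sqrt{N_{r+1}}\,\Lambda\epsilon_r(12+2H).$$

*Summation.* At the end of epoch $r$ we have $\sum_z\kappa_z\le2N_r$, so $\sum_z\lceil\sqrt{\kappa_z}\rceil^2\le8N_r$. For $r\ge1$, Cauchy–Schwarz bounds the loss of epoch $r$ relative to $M_{r-1}$:
$$\sum_{z\in Z_r}m_r\lceil\sqrt{\kappa_z}\rceil\,(M_{r-1}-f(z))\le3m_rN_r\Lambda\epsilon_{r-1}(12+2H).$$
Epoch $0$ makes at most $3m_0N_0$ queries, each with regret at most $2B=2\epsilon_0$. All these terms are nonnegative, so truncation at time $T$ can only reduce their sum. Adding (6) for each of the $T$ rounds, and the loss of the final phase, we obtain
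$$R(T)\le C_d'(1+H)\Big(T\epsilon_S+\sum_{r=0}^SN_rm_r\epsilon_r\Big).$$

Now $N_r\le(5n_r)^d$ and $m_r\epsilon_r\le\epsilon_r+8(S-r+1)V/\epsilon_r$. Thus $R(T)\le C_d''(1+H)\Psi$. By (5), $\mathbb EH\le1$ and $\Pr(H>1)\le\delta$. If $\sigma=0$, then $H=0$. ∎

### B.2 Proof of Lemma 4.4

The case $\sigma=0$ is trivial, so let $\sigma>0$. Condition on the earlier epochs and drop the index $r$.

Consider the *extended run*, which uses the same noise and random draws but performs $N$ repetitions of step 3. It is independent of $U$. Let $\bar y^i$, $\eta^i$ and $\kappa^i$ describe its state after $i$ repetitions, and let $z_i\sim\pi(\bar y^i)$ be its next draw. The actual epoch ends with $\bar y^U$.

Fix $z$. After $t$ queries of the extended run, let $J_t$ be the number of observations at $z$ and $\Sigma_t$ the sum of their noise terms. For every real $\theta$, the process $\exp(\theta\Sigma_t-\theta^2\sigma^2J_t/2)$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality with $\theta=\pm u/\sigma^2$ gives, for $u,J>0$,
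$$\Pr\big(\exists t:\ J_t\ge J,\ |\Sigma_t|\ge uJ_t\big)\le2e^{-Ju^2/(2\sigma^2)}.$$

Let $\zeta_{z,j}$ be the largest value of $(|\Sigma_t|/(\epsilon J_t)-1)_+$ over times with $J_t\ge m\sqrt j$, or zero if there is no such time. Since $m\ge2\ell\sigma^2/\epsilon^2$,
$$\Pr(\zeta_{z,j}>u)\le2e^{-\ell\sqrt j(1+u^2)},\qquad\text{so}\qquad\mathbb E\zeta_{z,j}^2\le\frac{2e^{-\ell\sqrt j}}{\ell\sqrt j}.$$
Comparison with an integral and $\ell\ge4$ give
$$\sum_{j\ge1}\mathbb E\zeta_{z,j}^2\le\Big(\frac2\ell+\frac4{\ell^2}\Big)e^{-\ell}\le e^{-\ell}.$$
The first claim follows because $\eta_z^U\le\zeta_{z,1}$.

For the second claim, note that $\eta^i_z\le\zeta_{z,\kappa_z^i}$. The pairs $(z_i,\kappa^i_{z_i})$ for $0\le i<N$ are distinct, since each draw increases the counter of the drawn point. Therefore
$$\mathbb E\sum_z\pi_z(\bar y^U)(\eta_z^U)^2=\frac1N\sum_{i=0}^{N-1}\mathbb E(\eta^i_{z_i})^2\le\frac1N\sum_{z\in Z}\sum_{j\ge1}\mathbb E\zeta_{z,j}^2\le e^{-\ell},$$
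where the last step uses $|Z|\le N$. ∎

### B.3 Proof of Lemma 2.2

Each of the three kernels has the form $k(x,x')=\mathbb E\,e^{i\xi\cdot(x-x')}$ for a random frequency $\xi$. Every function in the unit ball of $\mathcal H_k$ can then be written as $x\mapsto\mathbb E[g(\xi)e^{i\xi\cdot x}]$ with $\mathbb E|g(\xi)|^2\le1$.

Choose $L>0$ with $|x|\le L$ on $\mathcal X$, and let $u>0$. Discard the frequencies with $|\xi|>u$. For the others, replace the exponential by its Taylor polynomial of degree $n-1$, whose error is at most $(Lu)^n/n!$. Taking real parts and using Cauchy–Schwarz,
$$\mathcal E(n)\le\Pr(|\xi|>u)^{1/2}+(eLu/n)^n.$$

- **Matérn.** The density of $\xi$ is proportional to $(c+|\xi|^2)^{-\nu-d/2}$, so the tail is $O(u^{-2\nu})$. Taking $u=n/(e^2L)$ gives $\mathcal E(n)\le Cn^{-\nu}$.
- **RQ.** Here $\xi=\sqrt Q\,G$, with $Q$ gamma distributed and $G$ standard Gaussian. The tail is at most $\Pr(Q>u)+\Pr(|G|^2>u)\le Ce^{-cu}$. The same choice of $u$ gives $\mathcal E(n)\le Ce^{-cn}$.
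- **SE.** Here $\xi$ is Gaussian. Taking $u=n^{3/4}$ gives $\mathcal E(n)\le Ce^{-cn\log n}$.

Inverting these bounds proves the lemma. ∎

### B.4 Proof of Corollary 4.2

In each case, $S$ is the least nonnegative integer with $2^{-S}\le\theta$, for a value $\theta$ given below. If $S=0$, the trivial bound $R(T)\le2BT\le2BT\theta$ suffices. We may therefore assume $\theta/2<2^{-S}\le\theta$.

*Matérn.* Let $a=\nu/d$, so that $n_r^d\le C2^{r/a}$, and take
$$\theta=\max\Big\{T^{-a},\ \big(V/(B^2T)\big)^{a/(2a+1)}\Big\}.$$
Then $T\epsilon_S\le BT\theta\le\Gamma_a(T,V)$. Since $2^S<2T^a$, considering $a<1$, $a=1$ and $a>1$ separately gives
$$\sum_{r\le S}2^{r/a}\epsilon_r\le CB\sum_{t\le T}t^{-a}.$$
Since $\theta^{2+1/a}\ge V/(B^2T)$,
$$\sum_{r\le S}2^{r/a}\frac{(S-r+1)V}{\epsilon_r}\le C\frac VB\,\theta^{-1-1/a}\le CBT\theta.$$
Together these give $\Psi\le C\Gamma_a(T,V)$.

*SE and RQ.* Let $D=(\log T/\log\log T)^d$ or $D=(\log T)^d$, respectively. Take $\theta=\max\{1/T,\sqrt{VD/(B^2T)}\}$. Then $S\le\lceil\log_2T\rceil$, so Lemma 2.2 gives $n_r^d\le CD$ for $r\le S$. It also gives $\sum_{r\ge0}n_r^d\epsilon_r\le CB$. Hence
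$$\Psi\le BT\theta+CB+\frac{CDV}{B\theta}\le C\big(B+\sqrt{VTD}\big).\qquad∎$$

## Appendix C. Proof of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

*Posterior quantities.* For points $z_1,\dots,z_n$ with Gram matrix $K$ and a regularizer $\tau>0$, let $\alpha(x)=(K+\tau I)^{-1}(k(z_i,x))_i$. The posterior mean is $\mu(x)=\sum_i\alpha_i(x)y_i$. Expanding the square shows, as in Vakili et al. (2021), that the posterior variance is
$$v(x)=\Big\|\psi_x-\sum_i\alpha_i(x)\psi_{z_i}\Big\|^2+\tau|\alpha(x)|^2.$$
Next, apply $\det(I+MM^\top)=\det(I+M^\top M)$ and Hadamard's inequality to truncations of the Mercer expansion, and pass to the limit. This gives
$$\log\det(I+K/\tau)\le\sum_j\log\Big(1+\frac{nF^2\lambda_j}\tau\Big)\le\int_0^\infty\log\Big(1+\frac{nF^2C_k}{\tau u^\beta}\Big)du=C\Big(\frac n\tau\Big)^{1/\beta}.\tag{7}$$

*The algorithm.* Choose $S$ as in the Matérn case of Appendix B.4, with the present $a$ and $V$. Then $S+1\le2+a\log_2T$, and the case $S=0$ is again trivial. Start with $\mathcal X_0=\mathcal D_T$. Epoch $r=0,\dots,S$ starts from an empty design and uses $\tau_r=\max\{4^{-r},V/B^2\}$.

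1. While $\{x\in\mathcal X_r:v(x)>4^{-r}\}$ is nonempty, add a uniformly random point of this set to the design and update $v$. Points may repeat.
2. Query the design.
3. Keep the points of $\mathcal X_r$ whose posterior mean is within $4\epsilon_r$ of the largest.

After epoch $S$, query any surviving point until time $T$.

*Length of an epoch.* Adding a point $x$ multiplies $\det(I+K/\tau_r)$ by $1+v(x)/\tau_r$. Since $4^{-r}\le\tau_r$, after $n$ additions (7) gives
$$\frac{n4^{-r}}{2\tau_r}\le C(n/\tau_r)^{1/\beta}.$$
So the design has size $T_r\le C\tau_r2^{r(2+1/a)}$, which implies $T_r\epsilon_r\le C2^{r/a}(\epsilon_r+V/\epsilon_r)$.

*Accuracy.* The design is independent of the noise in its own epoch. By the formula for $v$, the bias of $\mu(x)$ is at most $\epsilon_r$ on $\mathcal X_r$. If $\sigma>0$, the noise in $\mu(x)$ is sub-Gaussian with variance parameter at most $\sigma^24^{-r}/\tau_r\le\sigma^2\epsilon_r^2/V$. Its absolute value exceeds $\epsilon_r$ with probability at most $2e^{-V/(2\sigma^2)}$. By a union bound, with probability at least $1-\delta$ we have $|\mu-f|\le2\epsilon_r$ on $\mathcal X_r$ in every epoch. If $\sigma=0$, this holds surely.

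*Regret.* On this event the best point of $\mathcal D_T$ always survives, and every survivor of epoch $r$ is within $8\epsilon_r$ of it in value. Thus
$$R(T)\le B+8T\epsilon_S+16\sum_{r\le S}T_r\epsilon_r\le C\,\Gamma_a(T,V),$$
by the sums estimated in Appendix B.4. ∎

### C.2 Proof of Theorem 5.2

**The kernel.** Let $b$ vanish outside $[0,1]$ and linearly interpolate the values $0,-\frac12,1,-\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. It has mean zero and is symmetric about $\frac12$, so it is orthogonal in $L_2$ to affine functions.

For an interval $I=[i4^{-l},(i+1)4^{-l}]$, let $b_I$ be the copy of $b$ rescaled to $I$, with maximum $1$. It is affine on every shorter interval of this form. The functions $b_I$ are therefore pairwise orthogonal, and orthogonal to the function $x$.

Let $q$ range over $4,4^2,\dots$ and put $s=\lceil3\beta\rceil$. We use two families of features.

- For $1\le i\le q$, let $u_{q,i}=b_I+b_{I'}$. Here $I$ and $I'$ are the $i$-th of $q$ equal parts of $[1,2]$ and of $[1/q,2/q]$, respectively.
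- Split $[2,3]$ into $q^s$ equal intervals $I_P$, indexed by the polynomials $P(X)=\sum_{j=1}^sp_jX^{2j-1}$ over $\mathbb F_q$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $\alpha\in\mathbb F_q$, let $g_{q,\alpha}=\sum_P\chi(P(\alpha))\,b_{I_P}$. These sign patterns are the classical dual BCH codes.

Define
$$k(x,x')=c_0^2\Big[xx'+\sum_qq^{1-\beta}\sum_iu_{q,i}(x)u_{q,i}(x')+\sum_qq^{-\beta}\sum_\alpha g_{q,\alpha}(x)g_{q,\alpha}(x')\Big].$$
Level $q$ contributes at most $2q^{1-\beta}$ in absolute value inside the brackets, so the series converges uniformly. Choose $c_0>0$ so that $k(x,x)\le1$.

**Assumption 2.1 and part 1.** We use Lebesgue measure. For $\alpha\ne\alpha'$, summing over $p_1$ gives $\sum_P\chi(P(\alpha)+P(\alpha'))=0$. So the $g_{q,\alpha}$ are orthogonal, with $L_2$ norm $\|b\|_2$. It follows that all the features are orthogonal, and that
$$c_0x,\qquad c_0q^{-a}u_{q,i},\qquad c_0q^{-\beta/2}g_{q,\alpha}$$
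form an orthonormal basis of $\mathcal H_k$.

Take a $\pm1$ Hadamard matrix $(\mathsf H_{ji})$ of order $q$ and put $\tilde u_{q,j}=\sum_i\mathsf H_{ji}u_{q,i}$. These functions are orthogonal and bounded by $1$, with squared $L_2$ norm $(1+1/q)\|b\|_2^2$. Moreover,
$$q\sum_iu_{q,i}(x)u_{q,i}(x')=\sum_j\tilde u_{q,j}(x)\tilde u_{q,j}(x').$$
Thus level $q$ supplies $2q$ uniformly bounded normalized eigenfunctions, with eigenvalues of order $q^{-\beta}$. This verifies Assumption 2.1.

Each $\tilde u_{q,j}$ and $g_{q,\alpha}$ is $Cq^s$-Lipschitz. Using $\min\{1,t^2\}\le t^{a/s}$ for $t\ge0$,
$$\|\psi_x-\psi_{x'}\|^2\le C|x-x'|^2+C\sum_qq^{-2a}\min\{1,q^{2s}|x-x'|^2\}\le C|x-x'|^{a/s}.$$

**Part 2.** Put $B_0=c_0B$ and fix an algorithm. We use the following fact repeatedly. If two objectives agree outside a set, the probability of querying that set within $T$ rounds is the same under both, because the runs can be coupled until the first such query.

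Choose $q$ with $2T\le q<8T$. The sets $O_{q,i}=\{u_{q,i}\ne0\}$, $1\le i\le q$, are disjoint. Under $f=0$, one of them is missed with probability at least $1/2$. For the corresponding objective $B_0q^{-a}u_{q,i}$, the expected regret is at least $TB_0q^{-a}/2\ge cBT^{1-a}$. This proves the claim for $a<1$. It also proves it for $a>1$, since $R^*(T)\ge R^*(1)$.

Now let $a=1$, and consider
$$f_0(x)=-B_0x/8,\qquad f_{q,i}=f_0+\frac{B_0}{2q}u_{q,i}.$$
All these functions have norm at most $B$. The peak of $u_{q,i}$ in $[1/q,2/q]$ shows that $\max f_{q,i}\ge B_0/(4q)$. Outside $O_{q,i}$, we have $f_{q,i}=f_0\le0$.

Suppose that under $f_0$, some $O_{q,i}$ with $q\le\sqrt T$ is missed with probability at least $1/2$. Then the expected regret under $f_{q,i}$ is at least $B_0\sqrt T/8$.

Otherwise, each such set is queried under $f_0$ with probability at least $1/2$. For all $x\in[0,3]$,
$$x\ge\sum_{q,i}q^{-1}\mathbf 1\{x\in O_{q,i}\}.$$
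Indeed, the sum is at most $1/q$ on $[1/q,2/q]$, at most $1/3$ on $[1,2]$, and zero elsewhere. Under $f_0$, therefore,
$$\mathbb ER(T)=\frac{B_0}8\,\mathbb E\sum_tx_t\ge\frac{B_0}8\sum_{q\le\sqrt T}\sum_{i=1}^q\frac1{2q}=\frac{B_0}{16}\big\lfloor\log_4\sqrt T\big\rfloor.$$

**Part 3.** We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38): if $Q\in\mathbb F_q[X]$ has degree $m\ge1$ coprime to $q$, then $|\sum_{\alpha\in\mathbb F_q}\chi(Q(\alpha))|\le(m-1)\sqrt q$.

Let $q$ be the least power of $4$ with
$$q^\beta\ge\frac{8s^2B_0^2T}{\sigma^2\log T},$$
and put $\epsilon=B_0q^{-a}$. For large $T$ we have $q\asymp(T/\log T)^{1/\beta}$, $q^s\ge T^2$ and $2s/\sqrt q\le1/2$.

The function
$$f_P=\frac\epsilon q\sum_\alpha\chi(P(\alpha))\,g_{q,\alpha}$$
has norm $B$ and equals $\epsilon$ at the midpoint of $I_P$. For $P'\ne P$, the polynomial $P+P'$ has odd degree at most $2s-1$. Weil's bound therefore gives $|f_P|\le2s\epsilon/\sqrt q$ outside the interior of $I_P$.

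Let $A_P$ be the event that the interior of $I_P$ is queried, and let $\mathbb P_0$ be the law of the run under $f=0$. Since $\sum_P\mathbb P_0(A_P)\le T$, some $P$ has $\mathbb P_0(A_P)\le1/T$. Fix this $P$.

Let $\tilde{\mathbb P}$ be the law of the run when $f_P$ is replaced by zero on $I_P$. The chain rule for relative entropy gives
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P_0)\le\frac T{2\sigma^2}\cdot\frac{4s^2\epsilon^2}q\le\frac14\log T.$$
Applying the data-processing inequality to the indicator of $A_P$,
$$\tilde{\mathbb P}(A_P)\log T\le\tfrac14\log T+\log2.$$
So $\tilde{\mathbb P}(A_P)\le1/2$ for $T\ge16$. By the coupling fact, $A_P$ has the same probability under $f_P$. Outside $A_P$, every query has regret at least $\epsilon/2$. Hence, under $f_P$,
$$\mathbb ER(T)\ge\frac{T\epsilon}4=\Omega\Big(T^{\frac{\beta+1}{2\beta}}(\log T)^{\frac{\beta-1}{2\beta}}\Big).\qquad∎$$
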